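# Which Reforms Survive Loss Aversion and Inequality Aversion?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kobus, Kurek and Parker (2025) propose six criteria for ranking policies by the joint distribution of income changes and final incomes. We ask which reforms of a given status quo are admissible, that is, not dominated by another reform that costs no more. For bounded incomes measured in money, two of the criteria eliminate nothing, and two rank only reforms with identical marginal distributions. We then study the main criterion, which combines loss aversion with inequality aversion. Its joint inequality has no effect on admissibility. If initial income has no atoms and the distribution of changes has no gaps, a reform is admissible exactly when poorer households never gain less and no winner ends up richer than a loser of the same amount. Finally, we add independent background risk, which may be large and unbounded. The reforms that remain admissible under every such risk of finite variance are exactly the flat taxes, at a rate between zero and one, combined with a uniform grant.

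**JEL class:** D63, D81, H23

## 1 Introduction

A government choosing between reforms takes two things as given: the incomes that households already have, and the money it can spend. If it dislikes inequality, it wants to move incomes. If households dislike losses, it has a reason to leave incomes alone. Dominance criteria cannot settle this conflict, but they can discard reforms that every planner with these two concerns would reject.

Kobus, Kurek and Parker (2025), henceforth KKP, offer six such criteria. They extend the loss-averse order of Firpo et al. (2020) to the joint distribution of a household's gain $X$ and final income $Z$. KKP deliberately allow the two policies to start from different places. When the policies are alternatives for one population, or arms of one experiment, initial income $Z-X$ has the same distribution under both. We ask what the criteria eliminate in that case, once the budget is fixed.

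Take incomes to be bounded and measured in money. Four of the criteria then say little or nothing (Theorem 3.1), because the common status quo ties the covariance of $X$ and $Z$ to their variances. The other two require that poorer households never gain less. Under KKP's main criterion, LIASD, the admissible reforms are the same with or without the joint inequality (Theorem 4.1).

When initial income has no atoms and gains have no gaps, LIASD adds one further requirement: a household that gains $s$ must not finish above one that loses $s$ (Theorem 4.2). The S-shaped criterion, IASD, instead forbids overtaking among non-losers (Theorem 4.3). Neither can choose between two taxes of equal revenue with marginal rates in $[0,1]$, since only a Pareto improvement dominates such a tax (Theorem 4.4).

The picture changes when incomes also move for reasons unrelated to policy. Some independent background risk makes one reform LIASD-dominate another of equal cost whenever it has a smaller variance of both gains and final incomes (Theorem 5.1). Consequently, only flat taxes with a uniform grant are admissible under every background risk (Corollary 5.1). The risk in this result is unbounded and tailored to the pair. For ordinary logistic risk we find the asymptotic payment that makes one reform dominate another of equal cost. It depends on the same two variances (Theorem 5.2).

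Several literatures supply ingredients. Bourguignon (2011) compares tax reforms from a common status quo, without loss aversion. Bárcena-Martín and Cantó (2025) bring loss aversion into the measurement of downward mobility. Fellman (1976) and Jakobsson (1976) connect progressivity with inequality reduction. Our sorting step is the rearrangement inequality (Tchen, 1980), and Theorem 4.3 adapts the comonotone risk-sharing argument of Landsberger and Meilijson (1994). The planner in Theorem 4.2 is built in the usual way for implementing a monotone allocation (Rochet, 1987).

The closest predecessor of Section 5 is Pomatto, Strack and Tamuz (2020). They show that an equal mean and a smaller variance become second-order dominance after suitable independent noise is added. The use of wide noise with exponential tails follows Tarsney (2018) and Mu et al. (2024). Theorem 5.1 strengthens the conclusion of Pomatto, Strack and Tamuz for bounded variables. One scalar noise must order two marginals and a bivariate family of inequalities. It must also satisfy a continuum of exact equalities that loss aversion imposes at equal cost.

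Section 2 sets out the framework. Sections 3 and 4 treat the six criteria, and Section 5 adds background risk. Section 6 gives an illustration and Section 7 concludes. Proofs are in the appendix.

## 2 Reforms from a Common Status Quo

Fix the distribution of a bounded initial income $Y$.

**Definition 2.1 (Reform).** A *reform* is a joint distribution of $(Y,X)$ with this first marginal and with $X$ bounded. Final income is $Z=Y+X$, and the *cost* is $\mathrm E X$.

Let $F$ be the distribution function of $(X,Z)$, with marginals $F^1$ and $F^2$. Following KKP, put
$$K=F^1+F^2-F,\qquad H(a,c)=\mathrm E\big[(a-X)_+(c-Z)_+\big],\qquad L(a,c)=\int_{-a_1}^{a}\!\int_0^c K .$$
Whenever $L$ is used, we assume as they do that $X>-a_1$ and $Z>0$ almost surely, and we take $a\ge -a_1$ and $c\ge0$. All other thresholds range over the real line.

For two reforms $A$ and $B$, let $\Delta$ denote the value under $B$ minus the value under $A$, and write $D=\Delta F^1$. Three marginal conditions recur:
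$$D(-s)\ge0\quad\text{and}\quad D(-s)+D(s)\ge0\qquad\text{for almost every }s>0,\tag{1}$$
$$\int_t^s D\ge0\qquad\text{for all }t\le0\le s,\tag{2}$$
$$\Delta\mathrm E(c-Z)_+\ge0\qquad\text{for all }c.\tag{3}$$
They express loss aversion, S-shapedness and inequality aversion. The words "almost every" matter only when there are atoms.

**Definition 2.2 (The six criteria).** $A$ *dominates* $B$ under a criterion if the three conditions in its row hold.

| Criterion | Gains and losses | Final incomes | Joint |
|---|---|---|---|
| LASBD | (1) | $\Delta F^2\ge0$ | $\Delta F\ge0$ |
| LASBD2 | (1) | $\Delta F^2\ge0$ | $\Delta K\ge0$ |
| IASD | (2) | (3) | $\Delta H\ge0$ |
| IASD2 | (2) | (3) | $\Delta L\ge0$ |
| LIASD | (1) | (3) | $\Delta H\ge0$ |
| LIASD2 | (1) | (3) | $\Delta L\ge0$ |

These are the inequalities that KKP test. We take them as definitions and do not rely on their equivalence with KKP's classes of value functions.

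**Definition 2.3 (Admissibility).** $B$ is *admissible* under a criterion if it is not dominated by any reform $A\ne B$ that costs no more.

We also use additive value functions $h(x)+u(z)$, in the spirit of Kőszegi and Rabin (2006). Call a Lipschitz function $h$ *loss averse* if $h(0)=0$ and $0\le h'(s)\le h'(-s)$ for almost every $s>0$. For such a function,
$$\mathrm E h(X_A)-\mathrm E h(X_B)=\int_0^\infty\Big\{[h'(-s)-h'(s)]D(-s)+h'(s)[D(-s)+D(s)]\Big\}ds.$$
Thus (1) says that every loss-averse $h$ weakly prefers $A$, as in Firpo et al. (2020). Condition (3) says the same of every increasing concave $u$.

Finally, write $V_X=\operatorname{Var}X_A-\operatorname{Var}X_B$ and $V_Z=\operatorname{Var}Z_A-\operatorname{Var}Z_B$. Since $\operatorname{Var}(Z-X)$ is the same under both reforms,
$$\operatorname{Cov}(X_A,Z_A)-\operatorname{Cov}(X_B,Z_B)=\tfrac12(V_X+V_Z).\tag{4}$$

## 3 First-Order and Association-Loving Dominance

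**Theorem 3.1.** *Suppose that $A$ costs no more than $B$.*

1. *$A$ dominates $B$ under LASBD, or under LASBD2, if and only if $A=B$.*
2. *$A$ dominates $B$ under IASD2, or under LIASD2, if and only if the two reforms have the same distribution of $X$, they have the same distribution of $Z$, and $B$ dominates $A$ under LIASD.*

The criteria in part 2 ask for lower variances and a higher covariance, and (4) leaves no room for both.

The case left open by part 2 does occur. Take three equal groups with incomes $1,2,3$. Let $A$ exchange the incomes of the top two groups and $B$ those of the bottom two. The marginals agree. With $\alpha_i=(a-i)_+$ and $\gamma_i=(c-i)_+$, convexity gives
$$3\,\Delta H(a,c)=(\alpha_{-1}-\alpha_0)(\gamma_1-\gamma_2)-(\alpha_0-\alpha_1)(\gamma_2-\gamma_3)\ge0 .$$
So LIASD prefers $A$ and LIASD2 prefers $B$.

## 4 Admissibility Under Loss and Inequality Aversion

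Let $y(p)$, $0<p<1$, be the quantile function of $Y$.

**Definition 4.1 (Sorted reform).** A reform is *sorted* if $(Y,X)$ is distributed as $(y(P),x(P))$, with $P$ uniform on $(0,1)$ and $x$ nonincreasing.

**Theorem 4.1.**

1. *Under each of LIASD and IASD, every admissible reform is sorted. Every reform is dominated by an admissible reform of the same cost, possibly itself.*
2. *For two sorted reforms of equal cost, (1) and (3) imply $\Delta H\ge0$.*
3. *A reform is LIASD-admissible if and only if it is admissible under the relation defined by (1) and (3) alone.*

The joint inequality can block a particular comparison. By part 3, it never saves a reform from elimination.

**Definition 4.2 (Gapless reform).** Let $[l,r]$ be the smallest closed interval that contains $X$ almost surely. The reform is *gapless* if every Borel subset of $[l,r]$ of positive length has positive probability.

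Atoms, such as a mass of unaffected households, are allowed. Every Lipschitz schedule $X=t(Y)$ is gapless if $Y$ has a density that is positive on an interval and zero elsewhere. For a sorted reform, define
$$\zeta(s)=s+y\big(\mathrm P(X>s)\big),\qquad l<s<r .$$
This is the final income of the household that gains $s$.

**Theorem 4.2.** *Suppose that $Y$ has no atoms and $B$ is gapless. The following are equivalent:*

1. *$B$ is LIASD-admissible.*
2. *$B$ is sorted, and $\zeta(s)\le\zeta(-s)$ for almost every $s$ with $0<s<\min\{r,-l\}$.*
3. *For every increasing, strictly concave $u\in C^1(\mathbb R)$, there is a loss-averse $h$ such that $B$ uniquely maximizes $\mathrm E[h(X)+u(Z)]$ among reforms that cost no more.*

The supporting planner has $h'(s)=\kappa-u'(\zeta(s))$ for a constant $\kappa$. The inequality in condition 2 is therefore this planner's loss aversion, read off the reform. Since $u$ is arbitrary, observing such a reform reveals nothing about the strength of inequality aversion.

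Gaplessness cannot be dropped. Let $Y$ be uniform, give $3$ to the poorer half, and take $2$ from the richer half. Then $\zeta$ is strictly increasing, so condition 2 fails. At equal cost, however, (1) forces the two distributions of $X$ to differ by a symmetric signed measure (Lemma 1). A dominating reform must therefore put mass at least $1/2$ on each of $3$ and $-2$. By Lemma 2 it is the same reform.

IASD needs no regularity assumption. Say that one household *overtakes* another in a sorted reform if it has both a larger gain and a larger final income.

**Theorem 4.3.** *The following are equivalent:*

1. *$B$ is IASD-admissible.*
2. *$B$ is sorted and, for two independently drawn households, the probability that both have $X\ge0$ and one overtakes the other is zero.*

Call a reform an *ordinary tax* if $X=t(Y)$, where $t:\mathbb R\to\mathbb R$ is nonincreasing and $y+t(y)$ is nondecreasing. The next result does not restrict cost.

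**Theorem 4.4.** *Let $B$ be an ordinary tax with schedule $t$. A reform $A$ dominates $B$ under any one of LASBD, IASD and LIASD if and only if $X_A\ge t(Y)$ almost surely.*

KKP's application measures income in logarithms. In that scale, being sorted means being progressive in the classical sense.

**Corollary 4.1.** *Let $Y$ and $Z$ be log incomes, and let the cost be $\mathrm E e^Z-\mathrm E e^Y$. Under the assumptions of Theorem 4.2, its conditions 1 and 2 remain equivalent. Without those assumptions, a reform in which $Z$ is a nondecreasing function of $Y$ is LIASD-admissible if and only if the average tax rate $1-e^{X}$ is almost surely a nondecreasing function of $Y$.*

## 5 Admissibility Under Background Risk

We return to incomes measured in money.

**Definition 5.1 (Background risk).** A *background risk* is a random variable $\varepsilon$ of finite variance, independent of $(Y,X)$, with the same distribution under every reform. Dominance and admissibility *under $\varepsilon$* refer to LIASD applied to $(X+\varepsilon,Z+\varepsilon)$.

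We allow $\varepsilon$ to be unbounded, so final incomes may be negative. This goes outside KKP's bounded domain, but the three LIASD inequalities keep their meaning.

**Theorem 5.1.** *Suppose that $A$ and $B$ have the same cost and differ in the distribution of $X$ or of $Z$. The following are equivalent:*

1. *$A$ dominates $B$ under some background risk.*
2. *For each of $X$ and $Z$, either its distribution is the same under both reforms or its variance is strictly smaller under $A$.*

Call a reform a *flat tax* if $X=\beta-\tau Y$ with $0\le\tau\le1$. The uniform grant $\beta$ may have either sign.

**Corollary 5.1.** *Suppose that $\operatorname{Var}Y>0$. A reform is admissible under every background risk if and only if it is a flat tax. Every other reform is dominated, under some background risk, by a flat tax of the same cost.*

The risk in Theorem 5.1 is a small perturbation of a wide logistic distribution, and its mean need not be zero. The perturbation is chosen so that the second inequality in (1) holds with equality everywhere, as equal cost requires.

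The two variances also govern the comparison when the risk is not tailored. Let $\varepsilon_\sigma$ have distribution function $1/(1+e^{-t/\sigma})$. Let $\pi_\sigma(A,B)$ be the infimum of the amounts $b$ such that $A$, with $b$ paid to every household, dominates $B$ under $\varepsilon_\sigma$.

**Theorem 5.2.** *For any two reforms of equal cost, as $\sigma\to\infty$,*
$$\pi_\sigma(A,B)=\frac{\max\{0,V_X,V_Z\}}{2\sigma}+O(\sigma^{-2}).$$

If $B$ is not flat, the flat tax constructed in Corollary 5.1 thus needs a payment of order at most $\sigma^{-2}$ to dominate $B$. The reverse ranking needs a payment of order $\sigma^{-1}$.

## 6 Illustration: A Two-Rate Schedule

Let $Y$ be uniform on an interval with $y_0$ in its interior. Households below $y_0$ receive $\tau_w(y_0-Y)$, and those above pay $\tau_l(Y-y_0)$, where $\tau_w,\tau_l>0$. This reform is sorted and gapless, with
$$\zeta(s)=y_0+s-s/\tau_w,\qquad \zeta(-s)=y_0-s+s/\tau_l\qquad(s>0).$$
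The results above, together with Lemma 2 for the first row, give the following classification.

| Criterion | The reform is admissible |
|---|---|
| LASBD, LASBD2, IASD2, LIASD2 | always |
| IASD | if and only if $\tau_w\le1$ |
| LIASD | if and only if $1/\tau_w+1/\tau_l\ge2$ |
| LIASD under every background risk | if and only if $\tau_w=\tau_l\le1$ |

LIASD tolerates a benefit withdrawal rate above one, provided the harmonic mean of the two rates is at most one. IASD does not, but it places no limit on the rate that losers face. Neither admissible set contains the other.

## 7 Conclusions

A common status quo and a budget sharply limit what bivariate dominance can say. Without background risk, the two most effective criteria eliminate unsorted reforms and particular kinds of overtaking, and they leave every ordinary tax standing. Requiring LIASD-admissibility under every background risk leaves one free parameter at each cost, the rate of a flat tax.

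The analysis treats all reforms of a given cost as feasible and ignores behavioral responses. For reforms with gaps, we reduce LIASD-admissibility to the two marginal conditions but give no pointwise test. Describing the admissible reforms under one fixed background risk of moderate size also remains open.

## Appendix

### Proof of main results

We use two standard facts. The first is Hoeffding's identity, $\operatorname{Cov}(X,Z)=\iint(F-F^1F^2)$. The second is that, among couplings of two bounded distributions, the oppositely ordered one minimizes the expectation of every continuous supermodular function (Tchen, 1980).

For $W\in\{X,Z\}$, put $g_W(a)=\Delta\mathrm E(a-W)_+$. Then $g_X(a)=\int_{-\infty}^aD$, and (3) reads $g_Z\ge0$.

**Lemma 1.** *The following statements hold with or without background risk.*

1. *Each of (1) and $\Delta H\ge0$ implies $g_X\ge0$.*
2. *If $g_X,g_Z\ge0$ and $A$ costs no more than $B$, then the costs are equal and $W_A$ precedes $W_B$ in convex order for $W=X,Z$. Moreover $V_W\le0$, with equality only if the two distributions of $W$ agree.*
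3. *At equal cost, (1) implies $D(s)=-D(-s)\le0$ for almost every $s>0$.*

*Proof.* Under (1), $g_X(a)\ge0$ is clear for $a\le0$. For $a>0$, use $g_X(a)=g_X(-a)+\int_0^a[D(s)+D(-s)]ds$. Under $\Delta H\ge0$, use $\Delta H(a,c)/c\to g_X(a)$ as $c\to\infty$.

For part 2, $g_W(a)\to\mathrm EX_A-\mathrm EX_B$ as $a\to\infty$, so the costs agree. With equal means, $g_W\ge0$ is the convex order, and
$$\int g_W=-V_W/2.\tag{5}$$
If this integral vanishes, then $g_W=0$ and the distributions agree.

For part 3, the nonnegative function $D(s)+D(-s)$ integrates over $(0,\infty)$ to the difference in cost. ∎

**Lemma 2.** *Let $A^*$ be the sorted reform with the same distribution of $X$ as $A$. Then $A^*$ dominates $A$ under LIASD and IASD. If $A^*\neq A$, then $\operatorname{Var}Z_{A^*}<\operatorname{Var}Z_A$.*

*Proof.* The functions $(c-x-y)_+$ and $(a-x)_+(c-x-y)_+$ have $y$-derivatives $-1\{x+y<c\}$ and $-(a-x)_+1\{x+y<c\}$. Both derivatives are nondecreasing in $x$, so both functions are supermodular in $(x,y)$. This gives (3) and $\Delta H\ge0$. Conditions (1) and (2) hold because $D=0$.

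The distribution function of $(Y,X_{A^*})$ is the pointwise smallest one with these marginals. By Hoeffding's identity, $A^*$ is the unique minimizer of $\operatorname{Cov}(Y,X)$, and hence of $\operatorname{Var}Z$. ∎

**Lemma 3.** *Fix $\eta>0$. Suppose that a positive mass of households in $B$ is arranged in pairs $(x,z)$, $(x',z')$ with $x-x'\ge2\eta$ and $z-z'\ge2\eta$. Let $A$ result from transferring $\eta$ from the first household to the second in each pair. Then $A\ne B$, the costs agree, and $g_X,g_Z,\Delta H\ge0$.*

*Proof.* Let $G(x,z)$ be $(a-x)_+$, $(c-z)_+$ or their product. Its right derivative in the direction $(1,1)$ is nondecreasing in both arguments. For the product, this derivative is
$$-1\{x<a\}(c-z)_+-(a-x)_+1\{z<c\}.\tag{6}$$
Therefore $G(x,z)-G(x-\eta,z-\eta)\ge G(x'+\eta,z'+\eta)-G(x',z')$, and $\mathrm EG$ does not rise. The variance of $X$ falls strictly, so $A\neq B$. ∎

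**Proof of Theorem 3.1.** *Part 1.* Either joint inequality gives $\Delta F^1,\Delta F^2\ge0$, by sending one threshold to $+\infty$ for $F$ or to $-\infty$ for $K$. Both functions integrate to $\mathrm EX_A-\mathrm EX_B\le0$, so both vanish. Then $\Delta K=-\Delta F$, and $\Delta F$ has one sign under either criterion. By (4) and Hoeffding's identity, $\iint\Delta F=0$. Hence $A=B$. The converse is trivial.

*Part 2.* Since $1-K$ is the joint survival function, for $w,c>0$ we have
$$L(w-a_1,c)=wc-\mathrm E\big[\min(X+a_1,w)\min(Z,c)\big].$$
Suppose that $A$ dominates $B$. Dividing $\Delta L\ge0$ by $c$ and letting $c\downarrow0$ gives $\mathrm E\min(X_A,a)\ge\mathrm E\min(X_B,a)$ for all $a$. Hence the costs are equal and $g_X\ge0$. With (3), Lemma 1 gives $V_X,V_Z\le0$.

Taking $w$ and $c$ large shows that the left side of (4) is nonnegative. So $V_X=V_Z=0$, and the marginals agree. When the marginals agree, (1)–(3) hold with equality and $\Delta L=-\Delta H$. This proves both directions. ∎

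**Proof of Theorem 4.1.** *Part 1.* The first claim follows from Lemma 2. For the second, consider the reforms that dominate $B$ at the same cost. By convex order, their supports lie in a fixed compact set. The constraints are weak inequalities or equalities between expectations of continuous functions, so this family is weakly compact.

Choose a member $A$ that minimizes $\operatorname{Var}X+\operatorname{Var}Z$. By Lemma 1, any reform that dominates $A$ at no greater cost is also a minimizer and has the same distribution of $X$. By Lemma 2 both reforms are sorted, so they coincide.

*Part 2.* By Lemma 1, $D\le0$ on the positive half-line and $D\ge0$ on the negative half-line. Comparing quantiles, $x_A(p)$ lies between $0$ and $x_B(p)$ for almost every $p$. Fix $a$ and $c$, and define the convex function
$$\Phi(z)=a_+(c-z)_++\tfrac12\,1\{a>0\}(c-z)_+^2 .$$
Its right derivative is (6) evaluated at $x=0$. Since (6) is nondecreasing in $x$ for fixed $z$, the function
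$$x\mapsto(a-x)_+(c-y-x)_+-\Phi(y+x)$$
is nonincreasing for $x<0$ and nondecreasing for $x>0$, whatever $y$ is. With $y=y(p)$, it is therefore no larger at $x_A(p)$ than at $x_B(p)$. Integrating over $p$ gives $\Delta H(a,c)\ge\Delta\mathrm E\Phi(Z)$. The right side is nonnegative by convex order.

*Part 3.* LIASD implies (1) and (3), which gives one direction. For the other, let $B$ be LIASD-admissible, and hence sorted. Suppose that $A$ satisfies (1) and (3) against $B$ at no greater cost. By Lemmas 1 and 2 and part 2, $A^*$ dominates $B$ under LIASD, so $A^*=B$. Then $\operatorname{Var}Z_A\le\operatorname{Var}Z_{A^*}$, and Lemma 2 gives $A=B$. ∎

**Proof of Theorem 4.2.** *1 implies 2.* By Theorem 4.1, $B$ is sorted. Suppose that $\zeta(s)>\zeta(-s)$ on a set of positive length. Gaplessness makes $s\mapsto\mathrm P(X>s)$ strictly decreasing on $(l,r)$. We may therefore discard countably many points and choose $s_0$ in that set such that $\pm s_0$ are not atoms of $X$ and $y$ is continuous at $\mathrm P(X>\pm s_0)$.

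As $\eta\downarrow0$, the final incomes of households with gains in $[s_0,s_0+\eta]$ converge uniformly to $\zeta(s_0)$. Those of households with losses of these sizes converge uniformly to $\zeta(-s_0)$. Fix $\eta<s_0$ so small that $s_0+\eta<\min\{r,-l\}$ and the former incomes exceed the latter by at least $2\eta$.

The absolutely continuous part of the distribution of $X$ has a density $f$ that is positive almost everywhere on $(l,r)$. For $s\in[s_0,s_0+\eta]$, pair winners of $s$ with losers of $s$, using density $\min\{f(s),f(-s)\}$. Apply Lemma 3. Each pair contributes $+1$ to $D$ on $[-s,-s+\eta)$ and $-1$ on $[s-\eta,s)$, so (1) holds as well. Thus $B$ is inadmissible.

*2 implies 3.* Let $\underline y$ and $\bar y$ bound $Y$. Extend $\zeta$ by the value $l+\underline y$ for $s\ge r$ and by $r+\bar y$ for $s<l$. These are its smallest and largest values, so $\zeta(s)\le\zeta(-s)$ for almost every $s>0$. Put $\kappa=u'(l+\underline y)>0$ and
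$$h(x)=\int_0^x\big[\kappa-u'(\zeta(s))\big]ds .$$
Then $h$ is loss averse.

For each rank $p$, let $\varphi_p(x)=h(x)+u(y(p)+x)-\kappa x$. Almost everywhere,
$$\varphi_p'(s)=u'(y(p)+s)-u'(\zeta(s)),$$
which has the sign of $\zeta(s)-s-y(p)$. This quantity is positive for $s<l$ and negative for $s>r$. For $l<s<r$ it equals $y(\mathrm P(X_B>s))-y(p)$.

Let $p$ be a continuity point of $x_B$. Then $\mathrm P(X_B>s)>p$ for $s<x_B(p)$, and $\mathrm P(X_B>s)<p$ for $s>x_B(p)$. Since $Y$ has no atoms, $y$ is strictly increasing. Hence $x_B(p)$ is the unique maximizer of $\varphi_p$. Integrating over ranks, every $A\ne B$ satisfies
$$\mathrm E[h(X_A)+u(Z_A)]-\kappa\,\mathrm EX_A<\mathrm E[h(X_B)+u(Z_B)]-\kappa\,\mathrm EX_B .$$
This gives condition 3.

*3 implies 1.* By (1) and (3), a reform that dominates $B$ gives at least as large a value of $\mathrm E[h(X)+u(Z)]$. If it costs no more, uniqueness makes it equal to $B$. ∎

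**Proof of Theorem 4.3.** *1 implies 2.* By Theorem 4.1, $B$ is sorted. Suppose that overtaking among non-losers has positive probability, and pair households at random. For some $\eta>0$, a positive mass of pairs of non-losers satisfies the hypothesis of Lemma 3. The transfers leave $D=0$ on the negative half-line, so $\int_t^sD=g_X(s)\ge0$ for $t\le0\le s$. Thus (2) holds and $B$ is inadmissible.

*2 implies 1.* Let $A$ dominate $B$ at no greater cost. By Lemma 1 the costs are equal. By Lemma 2, as in Theorem 4.1(3), it suffices to treat sorted $A$.

By (2), the integrals of $D$ over the two half-lines are nonnegative. Their sum is zero, so both vanish. For $t<0$ it follows that $g_X(t)=-\int_t^0D\le0$, while Lemma 1 gives $g_X\ge0$. Hence the distributions of losses agree. With $p_0=\mathrm P(X_B\ge0)$, we have $x_A=x_B$ almost everywhere on $(p_0,1)$.

Write $z_j=y+x_j$ for $j=A,B$. For almost all $p<p'<p_0$ we have $z_B(p)\le z_B(p')$. This is immediate if the two gains are equal, and it follows from the absence of overtaking otherwise. Thus $z_B$ is nondecreasing on its continuity points in $(0,p_0)$.

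Let $q$ be such a point, and put $c=z_B(q)$. Cancelling the losers from (3) gives
$$\int_0^q(c-z_A)\le\int_0^{p_0}(c-z_A)_+\le\int_0^{p_0}(c-z_B)_+=\int_0^q(c-z_B).$$
So $\int_0^qx_A\ge\int_0^qx_B$. With $a=x_B(q)$, the convex order for $X$ gives the reverse inequality:
$$\int_0^q(x_A-a)\le\mathrm E(X_A-a)_+\le\mathrm E(X_B-a)_+=\int_0^q(x_B-a).$$
Therefore $x_A=x_B$ almost everywhere. ∎

**Proof of Theorem 4.4.** If $X_A\ge t(Y)$, then $(X_A,Z_A)$ is coordinatewise at least $(t(Y),Y+t(Y))$, and all the inequalities hold.

Conversely, each of the three criteria implies $\Delta H\ge0$. For any real $w$, we have $H_B(t(w),w+t(w))=0$: its first factor is positive only if $Y>w$, and its second only if $Y<w$. So $H_A$ also vanishes at these points. Almost surely, then, no rational $w$ satisfies both $X_A<t(w)$ and $Z_A<w+t(w)$. The function $t$ is 1-Lipschitz, so on the event $X_A<t(Y)$ every rational $w$ near $Y$ would satisfy both. That event is therefore null. ∎

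**Proof of Corollary 4.1.** The improvements in Lemmas 2 and 3 lower $Z$ in convex order, so they do not raise $\mathrm Ee^Z$. Both necessity claims follow as before.

Under condition 2 of Theorem 4.2, extend $\zeta$ as in its proof and put $h(x)=\int_0^xe^{\zeta(s)}ds$. This function is loss averse. The derivative of $h(s)-e^{y(p)+s}$ again has the sign of $\zeta(s)-s-y(p)$. So $B$ uniquely maximizes $\mathrm E[h(X)-e^Z]$, and any other reform that satisfies (1) costs strictly more.

Finally, suppose that $Z$ is nondecreasing and $X$ is nonincreasing in $Y$ on a set of full probability. Extend the schedule by continuity, linearly across gaps, and by constants beyond the support. The result is an ordinary tax. By Theorem 4.4, any other reform that dominates it costs strictly more. ∎

For the remaining proofs, let $\Lambda(t)=1/(1+e^{-t})$, $\lambda=\Lambda'=\Lambda(1-\Lambda)$ and $\lambda_\sigma(t)=\lambda(t/\sigma)/\sigma$. The functions $\log\lambda$ and $\log\Lambda$ are 1-Lipschitz, and $\lambda'(t)=-\lambda(t)\tanh(t/2)$. Every derivative of $\lambda$ is $\lambda$ times a polynomial in $\Lambda$, and so is $O(\lambda)$. All error terms below are uniform in the thresholds.

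**Lemma 4.** *Let $\rho$ be a finite signed measure with bounded support and total mass $m$. Then $\rho*\lambda_\sigma=(m+O(\sigma^{-1}))\lambda_\sigma$. If $\rho$ is symmetric about zero, then also $(\rho*\lambda_\sigma)'=(m+O(\sigma^{-2}))\lambda_\sigma'$.*

*Proof.* The first claim holds because $\log\lambda_\sigma$ is $1/\sigma$-Lipschitz. For the second, take $|v|\le1$ and put
$$R(t,v)=\tfrac12[\lambda'(t-v)+\lambda'(t+v)]-\lambda'(t).$$
By Taylor's theorem, $R$ and $\partial_tR$ are both $O(v^2\lambda(t))$. Since $R$ is odd in $t$, it follows that
$$R(t,v)=O\big(v^2\min\{|t|,1\}\lambda(t)\big)=O\big(v^2|\lambda'(t)|\big).$$
By symmetry, $(\rho*\lambda_\sigma)'(t)-m\lambda_\sigma'(t)=\sigma^{-2}\int R(t/\sigma,w/\sigma)\,\rho(dw)$. The claim follows. ∎

**Lemma 5.** *Let $A$ and $B$ have equal cost, and fix $C_0$. Add to both a background risk with density $f=(1+O(\sigma^{-1}))\lambda_\sigma$, and add to $A$ a uniform payment $b\in[0,C_0/\sigma]$. There is a constant $C$, independent of $b$ and $\sigma$, with the following property for large $\sigma$. If the resulting pair has $g_X,g_Z\ge0$ and*
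$$2b\sigma\ge\tfrac12(V_X+V_Z)+C/\sigma,$$
*then it has $\Delta H\ge0$.*

*Proof.* Let $M\ge1$ bound $|X|$, $|Y|$ and $|Z|$ in the original reforms. Even after the additions, every outcome satisfies $|z-x|\le M$. If $c>a+M$, then
$$(a-x)_+(c-z)_+=(a-x)_+(a+M-z)_++(c-a-M)(a-x)_+ .$$
If $a>c+M$, the same identity holds with the roles of the two coordinates exchanged. Since $g_X,g_Z\ge0$, it suffices to treat $c=a+d$ with $|d|\le M$.

For the original pair, put $G_d(a)=\Delta H(a,a+d)$. This function is zero for $a\le-2M$. By (4), it equals $-\frac12(V_X+V_Z)$ for $a\ge2M$. In between it is bounded uniformly in $d$. Because $\lambda\le\Lambda$, adding the risk alone turns it into
$$(G_d*f)(a)=\Lambda(a/\sigma)\big[-\tfrac12(V_X+V_Z)+O(\sigma^{-1})\big].$$

The payment lowers $(a-x)_+(c-z)_+$ by at least $2b\,(\min\{a-x,c-z\}-b)_+$. For large $\sigma$ we have $b\le M$, so the payment lowers $H_A$ by at least $2b\,\mathrm E(a-3M-\varepsilon)_+$. Using $\log(1+e^t)\ge\Lambda(t)$,
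$$\mathrm E(a-3M-\varepsilon)_+=(1+O(\sigma^{-1}))\,\sigma\log\big(1+e^{(a-3M)/\sigma}\big)\ge(1-O(\sigma^{-1}))\,\sigma\Lambda(a/\sigma).$$
The resulting value of $\Delta H(a,a+d)$ is therefore at least
$$\Lambda(a/\sigma)\big[2b\sigma-\tfrac12(V_X+V_Z)-O(\sigma^{-1})\big].\qquad∎$$

**Proof of Theorem 5.1.** *1 implies 2.* The risk adds the same variance under both reforms, so Lemma 1 gives $V_W\le0$ for $W=X,Z$. If $V_W=0$, then $W_A+\varepsilon$ and $W_B+\varepsilon$ have the same distribution. The characteristic functions of $W_A$ and $W_B$ then agree near zero. They are analytic because the variables are bounded, so they agree everywhere.

*2 implies 1.* At equal cost, $g_X$ and $g_Z$ are continuous with bounded support. By (5), each is either identically zero or has a positive integral. If $g_X=0$, let $\rho$ be the unit mass at zero. Otherwise let
$$\rho(dw)=\frac{g_X(-w)\,dw}{\int g_X}.$$
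This signed measure has total mass one. By Lemma 4, $f=\rho*\lambda_\sigma=(1+O(\sigma^{-1}))\lambda_\sigma$. For large $\sigma$, it is a probability density with finite variance.

Adding a risk with density $f$ replaces $g_W$ by $(g_W*\rho)*\lambda_\sigma$. By Lemma 4, this is nonnegative for large $\sigma$. Moreover $g_X*\rho$ is even, because it is a multiple of the autocorrelation $t\mapsto\int g_X(t+w)g_X(w)\,dw$.

The new $D$ is the derivative of $(g_X*\rho)*\lambda_\sigma$, so it is odd. By the second part of Lemma 4, it is nonnegative on the negative half-line for large $\sigma$. Thus (1) and (3) hold. Since $V_X+V_Z<0$, Lemma 5 with $b=0$ gives $\Delta H\ge0$. ∎

**Proof of Corollary 5.1.** Write $\operatorname{sd}$ for standard deviation. The triangle inequality gives $\operatorname{sd}Y\le\operatorname{sd}X+\operatorname{sd}Z$. Equality holds exactly when the centered versions of $-X$ and $Z$ are nonnegative multiples of the centered version of $Y$, that is, exactly for flat taxes.

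If $B$ is not flat, the inequality is strict, and both terms on its right side are positive. Take the flat tax of the same cost with rate
$$\tau=\frac{\operatorname{sd}X_B}{\operatorname{sd}X_B+\operatorname{sd}Z_B}.$$
Both of its variances are strictly smaller, so Theorem 5.1 applies.

Now let $B$ be flat with rate $\tau$, and let $A$ dominate it under some risk at no greater cost. Lemma 1 gives equal costs, $\operatorname{sd}X_A\le\tau\operatorname{sd}Y$ and $\operatorname{sd}Z_A\le(1-\tau)\operatorname{sd}Y$. The triangle inequality forces equality in both. So $A$ is flat with the same rate and cost, and $A=B$. ∎

**Proof of Theorem 5.2.** Put $V=\max\{0,V_X,V_Z\}$. A negative payment violates (3), so consider $0\le b\le(V+1)/\sigma$. For $W=X,Z$, let $D_W$ be the difference of the distribution functions of $W$ after the payment and the risk. With $t=s/\sigma$, Taylor's theorem and the equality of the original means give
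$$D_W(s)=\mathrm E\Lambda\Big(t-\frac{W_B}{\sigma}\Big)-\mathrm E\Lambda\Big(t-\frac{W_A+b}{\sigma}\Big)=\lambda_\sigma(s)\Big[b+\frac{V_W}{2\sigma}\tanh\frac t2+O(\sigma^{-2})\Big].\tag{7}$$
The error is uniform in $s$ and $b$. Integrating,
$$\int_{-\infty}^sD_W=\Lambda(t)\Big[b-\frac{V_W}{2\sigma}\big(1-\Lambda(t)\big)+O(\sigma^{-2})\Big].\tag{8}$$

By (3) and Lemma 1, dominance requires (8) to be nonnegative for both $X$ and $Z$. Letting $s\to-\infty$ gives $b\ge V/(2\sigma)-O(\sigma^{-2})$. Payments above $(V+1)/\sigma$ satisfy this bound trivially.

Conversely, take $b=V/(2\sigma)+C'/\sigma^2$, with $C'$ a sufficiently large constant and $\sigma$ large. Since $\tanh$ is odd and lies in $(-1,0)$ on the negative half-line, (7) gives both parts of (1). Equation (8) gives $g_X,g_Z\ge0$ for the resulting pair. Finally, $2b\sigma\ge\frac12(V_X+V_Z)+2C'/\sigma$, so Lemma 5 gives $\Delta H\ge0$. ∎
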